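\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hel}{\mathfrak{h}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mbf}{\mathbf}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}

\title{\bf Minimax Regression on Latent Log-Intensities, With and Without the Log-Gaussian Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point process partial least squares ($P^3LS$) regresses an outcome on the unobserved log-intensity of a subject's events, and assumes that this log-intensity is Gaussian. We determine how many subjects the regression requires, with and without that assumption, when each subject has on the order of $m$ events and the target prediction error is $\delta^2$. In the Gaussian case the answer has the same order as for curves measured at $m$ points with additive noise. For general log-intensities of smoothness $\alpha>1/2$, it is larger by the factor
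\[
1+\sup_{k\ge2}m^{-k}\delta^{-(k-1)/(k\alpha)},
\]
up to constants, whenever $m$ is at least a fixed positive power of $1/\delta$. The minimax rate therefore has infinitely many phase transitions, and normality can be dropped at no cost in rate exactly when $m\gtrsim\delta^{-1/(4\alpha)}$. Without normality, a polynomial rate in the number $n$ of subjects is possible if and only if $m\gtrsim\log n$. For fixed $m$ the rate is $\exp\{-\Theta(\log n/\log\log n)\}$. All the upper bounds are attained by partial least squares estimators with logarithmically many components.
\end{abstract}

\noindent{\it Keywords:} Cox process; Functional linear model; Minimax rate; Partial least squares; Phase transition.

\section{Introduction}\label{sec:intro}

Partial least squares (PLS) fits a linear model in a few directions chosen with the help of the response. These directions span a Krylov space \cite{Helland}, a description that underlies the theory for functional predictors \cite{DH,BCT}. Namdari, Krafty and Manatunga \cite{NKM} carried the method over to predictors that are point patterns. In their model the outcome is a linear functional of the subject's log-intensity, plus noise, and only the events generated by that intensity are seen. They applied the resulting $P^3LS$ procedure to photon detections in renal imaging, with an expert's rating of kidney obstruction as the outcome.

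The procedure depends on the log-intensity being Gaussian. For a log-Gaussian Cox process \cite{MSW}, the latent covariance is the logarithm of a ratio of product densities, so it can be estimated by pooling pairs of events across subjects \cite{Xu}. Normality is a strong assumption for a clinical population that mixes obstructed and unobstructed kidneys. Even under normality, the attainable accuracy is not settled by \cite{NKM}. The consistency argument there needs each subject's estimated log-intensity to converge as the number of subjects grows. At a fixed exposure this cannot happen, because other subjects reveal the law of a log-intensity but not its realized value. We therefore ask how many subjects, and how many events per subject, are needed to fit the model, and how much of the answer is owed to normality.

The closest optimality results concern curves measured at $m$ points with additive noise. Yan and Yao \cite{YYa,YYb} recently found the minimax rate in that setting, which has one phase transition in $m$. Related work of Cai and Li for a known eigenbasis is discussed in \cite{YYb}. With additive noise, products of measurements are unbiased for second moments of the curve. Events, however, are unbiased for the intensity, and the regression is on its logarithm. For regression on a transformed density, Xie and Ogden \cite{XO} reduce a similar bias by simulation extrapolation. Work on Cox processes has treated classification \cite{BCP} and point process responses \cite{GM}. We know of no minimax theory for regression on a latent log-intensity.

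In this article we give matching upper and lower bounds for both the Gaussian and the non-Gaussian problem. The difference between them has a concrete source. Rapid fluctuations of an intensity shift the integral of its logarithm, and can thereby imitate a change in the coefficient function. They can be arranged so that only clusters of $k$ nearby events reveal them. Each $k\ge2$ is the obstacle in its own range of exposures. To attain the resulting bounds, we estimate each log-intensity with very small bias and possibly very large variance. We then remove the effect of that variance with an instrument built from the same subject's remaining events.

Several tools are borrowed. Multiscale $U$-statistics with a truncated set of resolutions come from the estimation of integral functionals of a single density \cite{BM,KP,RLTV}. The pairing of polynomial approximation with moment matching comes from \cite{LNS}; see \cite{HJWW} for entropy. Logarithmic thresholds in the number of observations per subject are known for scalar mixtures \cite{VKVK}. Our least favorable intensities adapt the randomly shifted signals with matching moments used in multi-reference alignment \cite{BNR}.

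Section \ref{sec:method} sets out the model, the estimators and the main theorems, and Section \ref{sec:disc} discusses their scope. The proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

We observe $n$ independent copies $(\Phi_i,Y_i)$ of $(\Phi,Y)$. Given a continuous random function $X$ on $\I=[0,1]$, the point process $\Phi$ is Poisson with intensity $m\lambda$, where $\lambda=e^X$ and the exposure $m\ge1$ is known. The outcome is conditionally independent of $\Phi$ given $X$, and
\begin{equation}\label{eq:model}
Y=a+\int_\I b(t)X(t)\,dt+\epsilon,\qquad \E(\epsilon\mid X)=0,\qquad \E(\epsilon^2\mid X)\le1 .
\end{equation}
The law of $X$, including its mean and its covariance function $K$, is unknown.

Fix $\alpha>1/2$, $\beta>1/2$ and $L\ge2$, and put $r=\alpha+1/2$ and $\sigma=r+\beta$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2$. Let $e_1,e_2,\dots$ be a boundary-corrected orthonormal wavelet basis \cite{CDV} of regularity greater than $\sigma+1$, ordered by resolution. Define
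\[
\|f\|_s^2=\sum_\nu\nu^{2s}\ip f{e_\nu}^2,\qquad \|f\|_{C^s}=\sup_\nu\nu^{s+1/2}|\ip f{e_\nu}| .
\]
For $0<s\le\sigma$ these are equivalent to the Sobolev norm of $H^s$ and to the H\"older--Zygmund norm. We assume that $|a|\le L$, that $\|b\|_\beta\le L$, and that
\begin{equation}\label{eq:link}
L^{-2}\|f\|_{-r}^2\le\Var\ip fX\le\E\ip fX^2\le L^2\|f\|_{-r}^2\qquad\text{for all }f\in L^2 .
\end{equation}
This is a link condition of the usual kind \cite{CJ}. It says that the mean lies in $H^r$ and that the reproducing kernel Hilbert space of $K$ is $H^r$, as for a Mat\'ern covariance. The eigenfunctions of $K$ are not specified. Among the laws satisfying these assumptions, we compare two classes:
\begin{itemize}
\item $\cG$, in which $X$ is Gaussian;
\item $\cB$, in which $\|X\|_{C^\alpha}\le L$ almost surely, with no further restriction.
\end{itemize}
The standardized scores $\nu^r\ip X{e_\nu}$ have variances of order one in both classes. They are jointly normal in $\cG$ and bounded in $\cB$. In $\cB$ we have $\Lambda^{-1}\le\lambda\le\Lambda$ for a known constant $\Lambda$.

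Throughout, $\delta$ is a small target accuracy and $D=\lceil\delta^{-1/\sigma}\rceil$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,L$, the basis, and parameters explicitly held fixed.

\subsection{Estimation Procedure}

\subsubsection{Estimation of the Log-Intensity Functions}\label{sec:logint}

This step is used for $\cB$. A polynomial functional $G(\lambda)=\sum_k\int g_k\lambda^{\otimes k}$ has the conditionally unbiased estimator
\[
\hat G=\sum_k m^{-k}\sum_{t_1,\dots,t_k\in\Phi\ \mathrm{distinct}}g_k(t_1,\dots,t_k).
\]
We therefore approximate the logarithm by polynomial functionals. Let
\[
F_q(x)=\log\Lambda-\sum_{\ell=1}^q\frac{(1-x/\Lambda)^\ell}{\ell},\qquad \varrho=1-\frac1{2\Lambda^2},\qquad q=\left\lceil\frac{\log\delta}{\log\varrho}\right\rceil .
\]
Let $P_j$ be the projection onto the first $2^j$ basis functions and let $Q_j=P_j-P_{j-1}$. For $\bj=(j_1,\dots,j_k)$, write $|\bj|=\sum_ij_i$ and $\bj^*=\max_ij_i$. Given a base level $j_0$ and finite sets $J_k\subset\{j_0+1,j_0+2,\dots\}^k$, let $\hat X(t)$ be the unbiased estimator of
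\begin{equation}\label{eq:G}
G(\lambda)(t)=F_q(P_{j_0}\lambda(t))+\sum_{k=1}^q\frac{F_q^{(k)}(P_{j_0}\lambda(t))}{k!}\sum_{\bj\in J_k}\prod_{i=1}^kQ_{j_i}\lambda(t).
\end{equation}
With $S=\alpha^{-1}\log_2(1/\delta)$, we use one of two tunings.
\begin{itemize}
\item[(T1)] Fix $\theta>0$ and suppose $m\ge\delta^{-\theta}$. Take $m^{1/2}\le2^{j_0}<2m^{1/2}$. Let $J_k=\{\bj:|\bj|\le S+(\bj^*-S/k)/2\}$ for $k\le k_0=\lceil4/(\alpha\theta)\rceil$, and let $J_k$ be empty for $k>k_0$.
\item[(T2)] Fix $\eta\in(0,1]$ and allow any $m\ge1$. Take $j_0$ to be a large constant depending on $\eta$, and let $J_k=\{\bj:|\bj|\le(1+\eta)S\}$.
\end{itemize}
We also need a cruder and less variable estimate. For a bounded function $f$, let $Z(f)$ be the unbiased estimator of $\ip f{H(\lambda)}$, where
\begin{equation}\label{eq:H}
H(\lambda)=F_{q_1}(P_{j_1}\lambda)+F_{q_1}'(P_{j_1}\lambda)\,(\lambda-P_{j_1}\lambda).
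\end{equation}
Here $q_1$ and $j_1$ are the constants supplied by Proposition \ref{prop:instr}.

\subsubsection{Estimation of the Covariances}\label{sec:cov}

For each class we construct a $D\times D$ matrix $\hat T$ and a vector $\hat{\mbf c}$, which take the place of the covariance and the cross-covariance in PLS.

For $\cB$, split the events of each subject by independent fair coin tosses. This gives two conditionally independent patterns with exposure $m/2$. Compute $Z_i$ from the first and $\hat X_i$ from the second, and put
\[
\mbf z_i=\big(\nu^rZ_i(e_\nu)\big)_{\nu\le D},\qquad \mbf x_i=\big(\nu^r\ip{\hat X_i}{e_\nu}\big)_{\nu\le D}.
\]
Let $\hat T$ and $\hat{\mbf c}$ be the unbiased sample covariances of $\mbf z$ with $\mbf x$ and of $\mbf z$ with $Y$. Thus $\mbf z$ is an instrument for $\mbf x$.

For $\cG$, we apply a one-step correction to the moment estimator of \cite{Xu,NKM}. Put
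\[
U(s,t)=\big(\lambda(s)\lambda(t),\ \lambda(s),\ \lambda(t),\ Y\lambda(s),\ Y\big),\qquad\pi=\E U .
\]
The Gaussian moment generating function gives
\[
K(s,t)=\Psi_1(\pi):=\log\frac{\pi_1}{\pi_2\pi_3},\qquad (Kb)(s)=\Psi_2(\pi):=\frac{\pi_4}{\pi_2}-\pi_5 .
\]
By \eqref{eq:link}, $\pi$ takes values in a fixed compact box in $(0,\infty)^3\times\mathbb R^2$. Let $\hat U_i$ be the vector of random measures on $\I^2$ obtained from $U\,ds\,dt$ by replacing $\lambda(s)ds$ with $\Phi_i(ds)/m$, likewise in $t$, and using only distinct pairs in the first coordinate.

Average $\hat U_i$ over half of the subjects, project onto the functions $e_\nu\otimes e_{\nu'}$ with $\nu,\nu'\le\lceil(nm)^{1/4}\rceil$, and clip the result to the box. Call this $\tilde\pi$. Let $\hat\pi$ be the average of $\hat U_i$ over the other half. Set $\hat\Psi_l=\Psi_l(\tilde\pi)+\nabla\Psi_l(\tilde\pi)\cdot(\hat\pi-\tilde\pi)$ for $l=1,2$, and
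\[
\hat T_{\nu\nu'}=(\nu\nu')^r\ip{e_\nu\otimes e_{\nu'}}{\hat\Psi_1},\qquad\hat c_\nu=\nu^r\ip{e_\nu\otimes1}{\hat\Psi_2}.
\]

\subsubsection{Estimation of the Coefficient Function $b$}

Let $\mathcal K_p=\mathrm{span}\{\hat{\mbf c},\hat T\hat{\mbf c},\dots,\hat T^{p-1}\hat{\mbf c}\}$. Let $\hat{\mbf u}_p$ be the element of $\mathcal K_p$ for which $\hat{\mbf c}-\hat T\hat{\mbf u}_p$ is orthogonal to $\mathcal K_p$, or zero if there is no unique such element. The estimator with $p$ components is
\[
\hat b_p=\sum_{\nu\le D}\nu^r\hat u_{p,\nu}e_\nu .
\]
If the scores of $X$ were observed and used as both $\mbf z$ and $\mbf x$, this would be ordinary PLS on standardized scores.

\subsection{Prediction}

The excess prediction error due to estimating $b$ is
\[
\mathcal E(\hat b)=\iint(\hat b-b)(s)\,K(s,t)\,(\hat b-b)(t)\,ds\,dt .
\]
For a class $\mathcal P$, let $n_{\mathcal P}(\delta,m)$ be the least $n$ for which some estimator, possibly randomized, satisfies $\Pr\{\mathcal E(\hat b)>\delta^2\}\le1/10$ under every law in $\mathcal P$. Define
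\[
N=\frac D{\delta^2}\left(1+\frac{D^{2r}}m\right),\qquad\omega_k=\frac{k-1}{k\alpha},\qquad V_k=m^{-k}\delta^{-\omega_k},\qquad V=1+\sup_{k\ge2}V_k .
\]

\begin{theorem}\label{thm:main}
The following hold as $\delta\to0$.
\begin{enumerate}
\item[(a)] Uniformly in $m\ge1$, \ $n_\cG(\delta,m)\asymp N$.
\item[(b)] For each fixed $\theta>0$, uniformly in $m\ge\delta^{-\theta}$, \ $n_\cB(\delta,m)\asymp NV$.
\item[(c)] If $m/\log(1/\delta)\to\infty$ and $m=\delta^{-o(1)}$, then $n_\cB(\delta,m)=N\delta^{-1/\alpha+o(1)}$.
\item[(d)] Uniformly in $m\ge1$,
\[
\log n_\cB(\delta,m)\asymp\log(1/\delta)\,\log\left\{e+\frac{\log(1/\delta)}m\right\}.
\]
\end{enumerate}
The same statements hold if the event $\mathcal E(\hat b)>\delta^2$ is replaced by $\|\hat b-b\|>\delta^{\beta/\sigma}$.
\end{theorem}

The upper bounds come from the next theorem. Let $W=0$ for $\cG$. For $\cB$, let
\begin{equation}\label{eq:W}
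W=\begin{cases}m^{-1}\log^2m+\sup_{k\ge2}V_k&\text{under (T1)},\\[2pt]
\delta^{-(1+\eta)^2/\alpha}\max(1,C_\eta q/m)^{2q}&\text{under (T2)},\end{cases}
\end{equation}
where $C_\eta$ is a sufficiently large constant.

\begin{theorem}\label{thm:pls}
Suppose $n\ge N(1+W)$ and $p\ge C\log(1/\delta)$, with $C$ sufficiently large. Then, as $\delta\to0$ and uniformly over the relevant class and range of $m$,
\[
\mathcal E(\hat b_p)=O_p(\delta^2),\qquad\|\hat b_p-b\|=O_p(\delta^{\beta/\sigma}).
\]
For $\cB$, suppose also that $m\to\infty$. Compute $\hat X_0$ from a new pattern $\Phi_0$ using (T1) at accuracy $m^{-1/2}$, and let $\hat Y_0=\bar Y-\hat{\mbf u}_p'\bar{\mbf x}+\ip{\hat b_p}{\hat X_0}$. Then
\[
\E\{(Y_0-\hat Y_0)^2\mid\text{training data}\}-\E\epsilon^2=O_p(\delta^2+m^{-1}\log^2m).
\]
\end{theorem}

By parts (a) and (b), $V$ is the factor by which normality reduces the required number of subjects. It is bounded exactly when $m\gtrsim\delta^{-1/(4\alpha)}$. Below that exposure $V_2$ dominates first, and $V_{k+1}$ overtakes $V_k$ at $m=\delta^{-1/\{\alpha k(k+1)\}}$. For example, when $\alpha=1$,
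\[
V\asymp\begin{cases}1,&\delta^{-1/4}\le m,\\ m^{-2}\delta^{-1/2},&\delta^{-1/6}\le m\le\delta^{-1/4},\\ m^{-3}\delta^{-2/3},&\delta^{-1/12}\le m\le\delta^{-1/6},\end{cases}
\]
and the sequence of regimes continues indefinitely.

Solving for $\delta$ gives rates of convergence. For $m\ge n^\theta$, the minimax order of $\mathcal E$ over $\cB$ is
\begin{equation}\label{eq:rate}
\max_{k\in\{0,2,3,\dots\}}\left\{(nm^k)^{-\frac{2\sigma}{2\sigma+1+\sigma\omega_k}}+(nm^{k+1})^{-\frac{2\sigma}{2\sigma+2r+1+\sigma\omega_k}}\right\},\qquad\omega_0:=0 .
\end{equation}
Over $\cG$, the order is the $k=0$ term alone, for every $m\ge1$. That term is the additive-noise rate of \cite{YYa}. Part (d) shows that a polynomial rate in $n$ is attainable over $\cB$ if and only if $m\gtrsim\log n$. For fixed $m$ the coefficient function is still consistently estimable over $\cB$, but the minimax rate is $\exp\{-\Theta(\log n/\log\log n)\}$.

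\section{Discussion}\label{sec:disc}

How much the log-Gaussian assumption matters depends on the exposure. When events are plentiful it can be discarded with no loss in rate. The exposure that suffices is of order $\delta^{-1/(4\alpha)}$, although a single subject's integrated log-intensity cannot be measured to accuracy $\delta$ until $m$ is of order $\delta^{-2}$. When each subject has only a few events, the assumption is responsible for the whole polynomial rate.

The results have limits. The classes $\cG$ and $\cB$ share their second-moment conditions but are not nested. The lower bounds for $\cB$ pass to every larger class, whereas we have not proved upper bounds for unbounded non-Gaussian log-intensities. The least favorable outcomes for $\cB$ are binary, which \eqref{eq:model} allows; we do not study what is gained by knowing the error law. Parts (c) and (d) of Theorem \ref{thm:main} are sharp only on the scales stated. Finally, the estimators use $\alpha$, $\beta$, $L$ and exact event times. Adaptive tuning, binned counts and efficient computation of the higher-order statistics are not addressed here.

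\newpage
\appendix
\begin{center}{\large\bf Supplementary Materials}\end{center}

\section{Asymptotic Analysis}

We use the following standard facts \cite{CDV,RuSi}. The kernels of $P_j$ and $Q_j$ are bounded in modulus by $C2^j\mbf 1\{|s-t|\le C2^{-j}\}$. Also $\|Q_jf\|_\infty\le C2^{-j\alpha}\|f\|_{C^\alpha}$ and $\sum_{\nu\le D}e_\nu(t)^2\le CD$. The spaces $C^s$ with $s>0$, and $H^s$ with $s>1/2$, are Banach algebras embedded in $L^\infty$. Composition with a smooth function preserves their bounded sets. By \eqref{eq:link}, $\mathcal E(\hat b)\asymp\|\hat b-b\|_{-r}^2$.

The argument has six steps:
\begin{enumerate}
\item[I.] the bias and variance of $\hat X$;
\item[II.] the validity of the instrument;
\item[III.] the convergence rates of $\hat T$ and $\hat{\mbf c}$;
\item[IV.] the convergence rate of $\hat b_p$;
\item[V.] the construction of intensities with matching moments;
\item[VI.] the lower bounds.
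\end{enumerate}

\subsection*{I. Bias and variance of $\hat X$}

Suppose $G$ is a polynomial functional with $G(\lambda+u)-G(\lambda)=\sum_{\ell\ge1}\int g_\ell u^{\otimes\ell}$, and let $\tilde g_\ell$ be the symmetrization of $g_\ell$. The variance formula for Poisson $U$-statistics \cite{RS} states that $\Var(\hat G\mid X)=\sum_\ell\ell!\,m^{-\ell}\int\tilde g_\ell^2\lambda^{\otimes\ell}$. If $\lambda\le\Lambda$, it follows that
\begin{equation}\label{eq:fock}
\sd(\hat G\mid X)\le\sum_{\ell\ge1}(\ell!\,\Lambda^\ell m^{-\ell})^{1/2}\|g_\ell\| .
\end{equation}

\begin{proposition}\label{prop:xhat}
Let $\|X\|_{C^\alpha}\le L$, and let the exposure be $m$ or $m/2$. Under either tuning, for small $\delta$,
\[
\|\E(\hat X\mid X)-X\|_\infty\le C\delta,\qquad\Var(\ip f{\hat X}\mid X)\le CW\|f\|^2\quad(f\in L^2).
\]
\end{proposition}

\begin{proof}
Halving the exposure only changes the constants below. We have $\|Q_j\lambda\|_\infty\le C2^{-j\alpha}$, so $P_{j_0}\lambda$ takes values in $[1/(2\Lambda),3\Lambda/2]$ when $j_0$ is large. On that interval $|1-x/\Lambda|\le\varrho$. Hence $|F_q-\log|\le C\delta$ and $|F_q^{(k)}|\le C^kk!$ there, for $k\ge1$. If every index were kept in \eqref{eq:G}, Taylor's formula would give $G(\lambda)=F_q(\lambda)$. Therefore
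\begin{equation}\label{eq:bias}
\|G(\lambda)-X\|_\infty\le C\delta+\sum_{k=1}^qC^k\sum_{\bj\notin J_k}2^{-\alpha|\bj|},
\end{equation}
where all entries of $\bj$ exceed $j_0$.

For the variance, let $R_i$ be the kernel of $P_{j_i}$ or of $Q_{j_i}$. Expanding the square and integrating over $t_1,\dots,t_\ell$ gives
\[
\Big\|\int f(t)\prod_{i=1}^\ell R_i(t,t_i)\,dt\Big\|^2\le C^\ell2^{|\bj|}\iint_{|t-t'|\le C2^{-\bj^*}}|f(t)f(t')|\le C^\ell2^{|\bj|-\bj^*}\|f\|^2 .
\]
Now expand $\ip f{G(\lambda+u)}$ in $u$. A term is specified by $k$, by $\bj\in J_k$, by the number $d\le q-k$ of factors $P_{j_0}u$, and by the set $B\subset\{1,\dots,k\}$ of factors $Q_{j_i}u$. Its degree is $\ell=d+|B|\le q$. Its coefficient is
\[
\frac{F_q^{(k+d)}(P_{j_0}\lambda)}{k!\,d!}\prod_{i\notin B}Q_{j_i}\lambda .
\]
Put $j_B=\max\{j_0,\ j_i:i\in B\}$. By \eqref{eq:fock} and the kernel bound,
\begin{equation}\label{eq:sd}
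\frac{\sd(\ip f{\hat X}\mid X)}{\|f\|}\le\sum_{k,\bj,d,B:\ \ell\ge1}C^{k+d}\sqrt{\ell!}\;2^{-j_B/2}\Big(\frac{2^{j_0}}m\Big)^{d/2}\prod_{i\in B}\Big(\frac{2^{j_i}}m\Big)^{1/2}\prod_{i\notin B}2^{-\alpha j_i}.
\end{equation}
The sum includes $k=0$, with the empty index. The constants in \eqref{eq:bias} and \eqref{eq:sd} do not depend on $j_0$.

{\it Tuning (T1).} For $\bj$ of length $k\le k_0$, put
\[
t=\bj^*-S/k,\qquad y=\sum_i(\bj^*-j_i)=S+kt-|\bj| .
\]
Then $t$ lies in a translate of the integers and $y$ is a nonnegative integer. At most $(y+1)^k$ indices share a given pair $(t,y)$, and $\bj\in J_k$ if and only if $y\ge(k-1/2)t$. An omitted index thus has $t>0$, $y<kt$ and $|\bj|>S+t/2$, so
\[
\sum_{\bj\notin J_k}2^{-\alpha|\bj|}\le\delta\sum_{t>0}(kt+1)^{k+1}2^{-\alpha t/2}\le C\delta .
\]
The terms with $k>k_0$ contribute at most $\sum_{k>k_0}(Cm^{-\alpha/2})^k\le C\delta$ to \eqref{eq:bias}.

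Since $\alpha>1/2$ and $2^{j_0}\ge m^{1/2}$, we have $2^{-\alpha j}\le(2^j/m)^{1/2}2^{-(j-j_0)}$ for $j>j_0$. Moreover,
\[
2^{-j_B/2}\prod_{i\notin B}2^{-(j_i-j_0)}\le2^{-\bj^*/2}.
\]
Use $\ell!\le q^dk!$ when $k\ge1$, and $\ell!\le q^{d-1}$ when $k=0$. Because $q2^{j_0}/m\to0$, the sums over $d$ are geometric. Thus \eqref{eq:sd} is at most
\[
Cm^{-1/2}+C\sum_{k=1}^{k_0}m^{-k/2}\sum_{\bj\in J_k}2^{(|\bj|-\bj^*)/2}.
\]
For $k=1$ the inner sum is at most $S\le C\log m$. For $k\ge2$, we have $|\bj|-\bj^*=S(k-1)/k+(k-1)t-y$. Summing first over $t\le y/(k-1/2)$ bounds the inner sum by
\[
C\delta^{-\omega_k/2}\sum_{y\ge0}(y+1)^k2^{-y/(4k-2)}\le C\delta^{-\omega_k/2}.
\]
This proves the claim under (T1).

{\it Tuning (T2).} An omitted index satisfies $2^{-\alpha|\bj|}\le\delta\,2^{-\alpha\eta|\bj|/(1+\eta)}$. The sum in \eqref{eq:bias} is therefore at most
\[
\delta\sum_{k\ge1}\Big(C\sum_{j>j_0}2^{-\alpha\eta j/(1+\eta)}\Big)^k\le\delta
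\]
when $j_0$ is large. For a retained index, $\prod_{i\in B}2^{j_i}\le2^{(1+\eta)^2S}\prod_{i\in B}2^{-\eta j_i}$. Since $\ell!\le q^\ell$, the right side of \eqref{eq:sd} is at most
\[
2^{(1+\eta)^2S/2}\sum_{d=0}^q\Big(\frac{Cq2^{j_0}}m\Big)^{d/2}\ \sum_{k=0}^q\Big[C\sum_{j>j_0}\big\{(q/m)^{1/2}2^{-\eta j/2}+2^{-\alpha j}\big\}\Big]^k .
\]
For large fixed $j_0$, each of the sums over $d$ and $k$ is at most $2\max(1,C_\eta q/m)^{q/2}$. Squaring gives \eqref{eq:W}.
\end{proof}

\subsection*{II. Validity of the instrument}

Fix $\gamma$ with $1/2<\gamma<\min(\alpha,1)$. For a random function $u$ with paths in $C^\gamma$, define
\[
[u]_p=\sup_{0\ne f\in L^2}\frac{(\E|\ip fu|^p)^{1/p}}{\|f\|_{-r}},\qquad|u|_*=\operatorname{ess\,sup}\|u\|_{C^\gamma}.
\]
The next proposition adapts the classical paraproduct estimate \cite{RuSi} to random functions. It does not require $u$ and $v$ to be independent.

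\begin{proposition}\label{prop:prod}
We have $[uv]_2\le C(|u|_*[v]_2+[u]_2|v|_*)$. If $1/p=1/p_1+1/p_2\le1$, then $[uv]_p\le C[u]_{p_1}[v]_{p_2}$, with $C$ independent of the exponents.
\end{proposition}

\begin{proof}
Extend functions from $\I$ to a circle containing it, by a linear operator that is bounded on $L^2$, $C^\gamma$ and $H^r$. Let $u_l$ and $v_l$ be the Fourier coefficients of the extensions, with respect to the characters $\chi_l$. For $1/2<\gamma'<\gamma$,
\[
\sum_l(1+|l|)^{2\gamma'}|u_l|^2\le C\|u\|_{C^\gamma}^2,
\]
so the Fourier series converge absolutely. Let $A_lv$ be the restriction to $\I$ of $\chi_l\sum_{|l'|\ge|l|}v_{l'}\chi_{l'}$, and define $B_l$ in the same way with strict inequality. Then
\[
\ip f{uv}=\sum_lu_l\ip f{A_lv}+\sum_lv_l\ip f{B_lu},
\]
where the pairing is taken bilinearly. Since $|l+l'|\le2|l'|$ in these sums, $A_l$ and $B_l$ are bounded on $H^r$ uniformly in $l$. Duality gives the moment bounds
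\[
\|\ip f{A_lv}\|_{L^p}\le C[v]_p\|f\|_{-r},\qquad\|u_l\|_{L^p}\le C[u]_p(1+|l|)^{-r}.
\]
The second assertion follows from H\"older's inequality, because $r>1$. For the first, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_lu_l\ip f{A_lv}\Big|^2\le C|u|_*^2\sum_l(1+|l|)^{-2\gamma'}|\ip f{A_lv}|^2 .
\]
Take expectations, and treat the other sum symmetrically.
\end{proof}

\begin{proposition}\label{prop:instr}
There are constants $q_1,j_1$ such that, throughout $\cB$,
\[
[H(\lambda)-X]_2\le L^{-3}/2,\qquad\|H(\lambda)\|_{C^\alpha}\le C,\qquad\Var\{Z(f)\mid X\}\le C\|f\|^2/m .
\]
\end{proposition}

\begin{proof}
Proposition \ref{prop:prod} gives $[X^k]_2\le C^k$, and hence $[\lambda]_2\le C$. Let $v=1-\lambda/\Lambda$. Since $0\le v\le\varrho$ and $\gamma<1$, we have $|v^k|_*\le Ck\varrho^k$. Splitting $v^k$ into two nearly equal powers gives
\[
[v^k]_2\le Ck\varrho^{k/2}\max_{1\le i<k}[v^i]_2,\qquad k\ge2 .
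\]
The factor $Ck\varrho^{k/2}$ is eventually below one. The sequence $[v^k]_2$ is therefore bounded, and so it is at most $Ck\varrho^{k/2}$. Since $F_{q_1}(\lambda)-X=\sum_{k>q_1}v^k/k$, we can fix $q_1$ so that $[F_{q_1}(\lambda)-X]_2\le L^{-3}/4$.

Next let $w=\lambda-P_{j_1}\lambda$. Then $[w]_2\le[\lambda]_2$ and $|w|_*\le C2^{-j_1(\alpha-\gamma)}$. The difference $F_{q_1}(\lambda)-H(\lambda)$ equals $w^2$ times a fixed polynomial in $\lambda$ and $w$. By Proposition \ref{prop:prod}, $[F_{q_1}(\lambda)-H(\lambda)]_2\le C|w|_*$, with $C$ independent of $j_1$. A large $j_1$ gives the first assertion.

The second assertion is the algebra property of $C^\alpha$. For the third, the expansion of $\ip f{H(\lambda+u)}$ has a bounded number of terms. Each has the form $\int fg\,(P_{j_1}u)^\ell$ or $\int fg\,(P_{j_1}u)^{\ell-1}u$, with $|g|\le C$. Their kernels have norm at most $C\|f\|$, so \eqref{eq:fock} applies.
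\end{proof}

\subsection*{III. Convergence rates of $\hat T$ and $\hat{\mbf c}$}

Let $b_D=\sum_{\nu\le D}\ip b{e_\nu}e_\nu$ and $\mbf u=(\nu^{-r}\ip b{e_\nu})_{\nu\le D}$. Then $\|b-b_D\|_{-r}\le L\delta$ and $\|b_D\|_\infty\le C$. Let $\mbf x^\circ=(\nu^r\ip X{e_\nu})_{\nu\le D}$. By \eqref{eq:link}, the eigenvalues of $\Cov(\mbf x^\circ)$ lie in $[L^{-2},L^2]$. Note also that $\delta D^{r+1/2}\asymp D^{1/2-\beta}\to0$.

\begin{proposition}\label{prop:T}
Let $n\ge N(1+W)$. For either class, $|\hat{\mbf c}-\hat T\mbf u|=O_p(\delta)$. With probability tending to one, $\|\hat T\|\le C$ and $\mbf v'\hat T\mbf v\ge c|\mbf v|^2$ for all $\mbf v$.
\end{proposition}

\begin{proof}[Proof for $\cB$]
By Propositions \ref{prop:xhat} and \ref{prop:instr},
\[
\E(\mbf z\mid X)=\mbf x^\circ+\mbf d_1,\qquad\E(\mbf x\mid X)=\mbf x^\circ+\mbf d_2,
\]
where $\E(\mbf v'\mbf d_1)^2\le L^{-6}|\mbf v|^2/4$ and $|\mbf d_2|\le CD^r\delta=o(1)$. By conditional independence, $T=\E\hat T$ is the cross-covariance of these two conditional means. Hence $\|T\|\le C$ and $\mbf v'T\mbf v\ge\{L^{-2}/2-o(1)\}|\mbf v|^2$.

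Let $R=Y-a-\mbf u'\mbf x=\epsilon+\ip{b-b_D}X+\ip{b_D}{X-\hat X}$. Then $\hat{\mbf c}-\hat T\mbf u$ is the sample covariance of $\mbf z$ and $R$, which are conditionally independent. We have $\E\{\E(R\mid X)^2\}\le C\delta^2$, so $|\Cov(\mbf z,R)|\le C\delta$. The same two propositions give, almost surely,
\begin{gather*}
\E(|\mbf z|^2\mid X)\le CD(1+D^{2r}/m),\qquad\E(R^2\mid X)\le C(1+W),\\
\E(|\mbf x|^2\mid X)\le CD^{2r+1}(1+W).
\end{gather*}
A sample covariance is a $U$-statistic of order two. Its variance is at most the second moment of its kernel divided by $\lfloor n/2\rfloor$. Therefore
\[
\E|\hat{\mbf c}-\hat T\mbf u|^2\le C\delta^2+\frac{CD(1+D^{2r}/m)(1+W)}n\le C\delta^2 .
\]
In the same way, the Frobenius norm satisfies $\E\|\hat T-T\|_F^2\le C\delta^2D^{2r+1}\to0$.
\end{proof}

\begin{proof}[Proof for $\cG$]
By \eqref{eq:link} and normality, $X$ has paths in $C^\gamma$ and $[X]_p\le C\sqrt p$. Each fixed moment of $\lambda(t)$ and of $\E(Y^2\mid X)$ is bounded uniformly. Proposition \ref{prop:prod} gives
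\[
[X^k]_4\le C^k[X]_{4k}^k\le(C\sqrt k)^k,
\]
so $[\lambda]_4\le C$. By the Cauchy--Schwarz inequality, every coordinate of $U$ satisfies $[U(\cdot,t)]_2\le C$, uniformly in $t$. In particular $\|\pi(\cdot,t)\|_r\le C$, and similarly $\|\pi(s,\cdot)\|_r\le C$. The entries of $\nabla\Psi_l(\pi(\cdot,t))$ are then bounded in the algebra $H^r$, and so
\begin{equation}\label{eq:smooth}
\big[\nabla\Psi_l(\pi(\cdot,t))\cdot U(\cdot,t)\big]_2\le C .
\end{equation}
We have $\E(\hat U\mid X,Y)=U$. The Poisson variance formula gives, for each coordinate and each bounded $g$ on $\I^2$,
\begin{equation}\label{eq:pois}
\E\,\Var(\ip g{\hat U}\mid X,Y)\le C\|g\|^2/m .
\end{equation}

Let $\Delta=\|\tilde\pi-\pi\|^2$ and $M=\lceil(nm)^{1/4}\rceil$. Clipping cannot increase the error. The projection has squared bias at most $CM^{-2r}\le CM^{-2}$. By Bessel's inequality and \eqref{eq:pois}, its total variance is at most $C(1+M^2/m)/n$. As $n\ge N$,
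\begin{equation}\label{eq:pilot}
\E\Delta\le C\{n^{-1}+(nm)^{-1/2}\}\le C\delta D^{-r-1/2}.
\end{equation}
Write
\[
\hat\Psi_l-\Psi_l(\pi)=\nabla\Psi_l(\tilde\pi)\cdot(\hat\pi-\pi)+R_l,\qquad\|R_l\|_{L^1}\le C\Delta .
\]
Given $\tilde\pi$, the linear term is centered. For bounded $f$,
\[
\sum_{\nu\le D}\nu^{2r}\,\E\big\{\ip{e_\nu\otimes f}{\nabla\Psi_l(\tilde\pi)\cdot(\hat\pi-\pi)}^2\mid\tilde\pi\big\}\le\frac{C\|f\|^2}n\Big(\frac{D^{2r+1}}m+D+D^{2r}\Delta\Big).
\]
The three terms come from \eqref{eq:pois}, from \eqref{eq:smooth}, and from Bessel's inequality applied to $\{\nabla\Psi_l(\tilde\pi)-\nabla\Psi_l(\pi)\}\cdot U$. By \eqref{eq:pilot}, the right side has expectation at most $C\delta^2\|f\|^2$.

Take $f=1$ and $f=b_D$. The linear terms then contribute $O_p(\delta)$ to $\hat{\mbf c}-\hat T\mbf u$. Since $\sum_{\nu\le D}e_\nu^2\le CD$, the remainders contribute at most $CD^{r+1/2}\Delta=O_p(\delta)$. What is left is the vector $(\nu^r\ip{e_\nu}{K(b-b_D)})_{\nu\le D}$, whose norm is at most $C\delta$ by \eqref{eq:link}.

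Finally, take $f=\nu'^re_{\nu'}$ and sum over $\nu'\le D$. With the same treatment of the remainder,
\[
\|\hat T-\Cov(\mbf x^\circ)\|_F\le O_p(\delta D^{r+1/2})+CD^{2r+1}\Delta=o_p(1).\qedhere
\]
\end{proof}

\subsection*{IV. Convergence rate of $\hat b_p$}

\begin{proof}[Proof of Theorem \ref{thm:pls}]
Work on the event in Proposition \ref{prop:T}, and let $\hat{\mbf u}=\hat T^{-1}\hat{\mbf c}$. Then $|\hat{\mbf u}-\mbf u|=O_p(\delta)$. On this event $\hat{\mbf u}_p$ exists and is unique. For any $\mbf v\in\mathcal K_p$, orthogonality of its residual gives
\[
c|\hat{\mbf u}-\hat{\mbf u}_p|^2\le(\hat{\mbf u}-\hat{\mbf u}_p)'\hat T(\hat{\mbf u}-\hat{\mbf u}_p)=(\hat{\mbf u}-\mbf v)'\hat T(\hat{\mbf u}-\hat{\mbf u}_p).
\]
Hence $|\hat{\mbf u}-\hat{\mbf u}_p|\le C|\hat{\mbf u}-\mbf v|$. For a small constant $t>0$ we have $\|I-t\hat T\|\le e^{-c}$, and the vector $\mbf v=\{I-(I-t\hat T)^p\}\hat{\mbf u}$ lies in $\mathcal K_p$. Thus $|\hat{\mbf u}-\hat{\mbf u}_p|\le Ce^{-cp}|\hat{\mbf u}|=O_p(\delta)$. It follows that
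\[
\|\hat b_p-b\|_{-r}\le|\hat{\mbf u}_p-\mbf u|+L\delta=O_p(\delta),\qquad
\|\hat b_p-b\|\le D^r|\hat{\mbf u}_p-\mbf u|+LD^{-\beta}=O_p(\delta^{\beta/\sigma}).
\]

For the last assertion, let $\hat a=\bar Y-\hat{\mbf u}_p'\bar{\mbf x}$. The moment bounds in Step III give $\bar R=O_p(\delta)$ and $|\bar{\mbf x}|=O_p(1)$. Hence $\hat a-a=\bar R+(\mbf u-\hat{\mbf u}_p)'\bar{\mbf x}=O_p(\delta)$. In the decomposition
\[
Y_0-\hat Y_0=\epsilon_0+(a-\hat a)+\ip{b-\hat b_p}{X_0}+\ip{\hat b_p}{X_0-\hat X_0},
\]
the error $\epsilon_0$ is orthogonal to the other terms, and \eqref{eq:link} controls the third. At accuracy $m^{-1/2}$, every $V_k$ with $k\ge2$ is at most $1/m$. Proposition \ref{prop:xhat} therefore bounds the mean square of the fourth term by $C\|\hat b_p\|^2m^{-1}\log^2m$.
\end{proof}

\subsection*{V. Intensities with matching moments}

Write $\hel^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex and subadditive over products. It satisfies
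\begin{equation}\label{eq:tri}
\hel^2(p,p')\le\int\frac{(p-p')^2}{p+p'}\le2\hel^2(p,p').
\end{equation}
In this step $\lambda_0$ is any nonrandom function with $0<\lambda_0\le\Lambda$. The first proposition is a Poisson version of an argument in \cite{BNR}.

\begin{proposition}\label{prop:mom}
Let $w_+$ and $w_-$ be random functions that vanish outside a fixed interval of length $h$ and are bounded in modulus by $A\le1$. Suppose that
\[
\E\prod_{i\le\ell}e^{w_+(t_i)}=\E\prod_{i\le\ell}e^{w_-(t_i)}\qquad\text{for all }\ell<k\text{ and all }t_1,\dots,t_\ell .
\]
Then the laws $p_\pm$ of the Cox processes with intensities $m\lambda_0e^{w_\pm}$ satisfy $\hel^2(p_+,p_-)\le(CmhA^2/k)^k$, with $C$ independent of $k$.
\end{proposition}

\begin{proof}
Let $\bar w=\E w_+$ and $v_\pm=e^{w_\pm-\bar w}-1$. The moment functions of $v_+$ and $v_-$ agree below order $k$. Take as reference the Poisson law with intensity measure $d\mu=m\lambda_0e^{\bar w}dt$, and write $\E_0$ for its expectation. The densities are $p_\pm=\E\mathcal L(v_\pm)$, where
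\[
\mathcal L(v)=e^{-\int v\,d\mu}\prod_{t\in\Phi}\{1+v(t)\},\qquad\E_0\{\mathcal L(v)\mathcal L(v')\}=e^{\int vv'\,d\mu}.
\]
Both $\int v_\pm^2\,d\mu$ and $\int\E v_+\,d\mu$ are at most $y=CmhA^2$. Expanding the exponential gives
\[
\E_0(p_+-p_-)^2=\sum_{\ell\ge k}\frac{\|\E v_+^{\otimes\ell}-\E v_-^{\otimes\ell}\|_{L^2(\mu^\ell)}^2}{\ell!}\le\frac{4e^yy^k}{k!}.
\]
Since $\E\log\{1+v_+(t)\}=0$, Jensen's inequality gives $p_+\ge e^{-y}$. Hence $\hel^2\le4e^{2y}y^k/k!$. Use this bound if $y\le k$, and $\hel^2\le2$ otherwise.
\end{proof}

\begin{proposition}\label{prop:pair}
Fix $k\ge2$. There is a constant $\kappa$ with the following property. For every interval in $\I$ of length $\varpi\le1/4$ and every $0<g\le\varpi^\kappa$, there are random functions $w_\pm$ supported in that interval such that
\begin{enumerate}
\item[(i)] $\|w_\pm\|_{C^\alpha}\le\varpi$ almost surely, and $[w_\pm]_2\le\varpi$;
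\item[(ii)] the integrals $\int w_\pm$ are nonrandom, and $\int w_--\int w_+=2g$;
\item[(iii)] the Cox laws with intensities $m\lambda_0e^{w_\pm}$ satisfy $\hel^2\le\varpi^{-\kappa}m^kg^{2+\omega_k}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $M=k^2$. On the cyclic group $\mathbb Z_M$, define
\[
\psi_\pm(i)=\cos(2\pi i/M)\pm\tfrac12\cos\{2\pi(k-1)i/M\}.
\]
Let $\Upsilon$ be uniform on $\mathbb Z_M$, and expand $\E\prod_{l\le\ell}\psi_\pm(i_l+\Upsilon)$ in exponentials. A term survives only if its frequencies sum to zero modulo $M$. For $\ell<k$ the sum has modulus below $M$, so it must be zero. An odd number of factors from the second cosine contributes a frequency of modulus at least $k-1$. The remaining factors, at most $k-2$ in number, cannot cancel it. The moments of order below $k$ therefore do not depend on the sign.

The same expansion shows that $\rho_\ell=\E\psi_+(\Upsilon)^\ell-\E\psi_-(\Upsilon)^\ell$ is a sum of nonnegative terms for every $\ell$. Also $\rho_k>0$, because one frequency $k-1$ cancels $k-1$ frequencies $-1$.

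Divide the interval into cells of length $h$, and each cell into $M$ equal pieces. Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$. On piece $i$ of a cell, let $u_\pm$ be $A\psi_\pm(i+\Upsilon)$ times the copy of $\phi$ rescaled to that piece. Here $A\le1/4$, and the shifts $\Upsilon$ are independent across cells. Put $w_\pm=\log(1-u_\pm)$. A shift only permutes the pieces, so $\int w_\pm$ is nonrandom, and
\[
\int w_--\int w_+=\varpi\sum_{\ell\ge k}\frac{A^\ell\rho_\ell}\ell\int\phi^\ell\asymp\varpi A^k .
\]
For large $\kappa$, continuity gives an $A\asymp(g/\varpi)^{1/k}$ for which (ii) holds.

The derivatives of $w=w_\pm$ of each fixed order $l$ are bounded by $CAh^{-l}$. By interpolation, $\|w\|_{C^\alpha}\le CAh^{-\alpha}$. Let $w_1,w_2,\dots$ be the restrictions of $w$ to the cells. Their supports are disjoint, so interpolation also gives $\|\sum_lt_lw_l\|_r\le CAh^{1/2-r}=CAh^{-\alpha}$ whenever $\sum t_l^2=1$. By independence and duality,
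\[
\Var\ip fw\le\E\sum_l\ip f{w_l}^2\le C(Ah^{-\alpha})^2\|f\|_{-r}^2 .
\]
Since $\E u_\pm=0$, the mean $\E w=\E(w+u_\pm)$ has derivatives bounded by $CA^2h^{-l}$. Thus $\|\E w\|_r\le CA^2h^{-r}\le C(Ah^{-\alpha})^2$, because $r<2\alpha$.

Consequently (i) holds if $h\ge h_0=(C'A/\varpi)^{1/\alpha}$, with $C'$ large. For large $\kappa$ we have $h_0\le\varpi$, so we may choose $h\in[h_0,2h_0]$ with $\varpi/h$ an integer. Apply Proposition \ref{prop:mom} to each cell. This gives
\[
\hel^2\le C(\varpi/h)(mhA^2)^k\le Cm^kh^{k-1}A^{2k}.
\]
Substituting for $h$ and $A$, and enlarging $\kappa$, proves (iii).
\end{proof}

The next proposition shows how such a pair absorbs a change in the mean outcome.

\begin{proposition}\label{prop:absorb}
Let $p_\pm$ be two laws, let $y_0$ be real and let $g>0$. Define $\QQ_\tau$ as the law of $(Y,\Phi)$ obtained as follows. Draw $s\in\{\pm1\}$ with mean $\tau$. Given $s$, draw independently $\Phi\sim p_s$ and $Y\in\{\pm1\}$ with mean $y_0+g(\tau-s)$. If all these means are at most $1/2$ in modulus, for both $\tau$ and $\tau'$, then
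\[
\hel(\QQ_\tau,\QQ_{\tau'})\le C|\tau-\tau'|\,\hel(p_+,p_-).
\]
\end{proposition}

\begin{proof}
Put $\bar p=(p_++p_-)/2$ and $\dot p=(p_+-p_-)/2$. Summing over $s$, the density of $\QQ_\tau$ at $Y=y$ is
\[
\tfrac12\big\{(1+yy_0)(\bar p+\tau\dot p)+yg(\tau^2-1)\dot p\big\}.
\]
The hypotheses imply that $g,|y_0|\le1/2$ and that this density is at least $\bar p/8$. It changes by at most $C|\tau-\tau'||\dot p|$ between $\tau$ and $\tau'$. Now use \eqref{eq:tri}.
\end{proof}

\subsection*{VI. Lower bounds}

\begin{proposition}\label{prop:lower}
Fix $k\ge2$. For small $\delta$, all $m\ge1$ and either loss,
\[
n_\cB(\delta,m)\ge c_kNV_k,\qquad n_\cB(\delta,m)\ge cN,\qquad n_\cG(\delta,m)\ge cN .
\]
\end{proposition}

\begin{proof}
{\it The hypotheses.} Let $X^\circ=\sum_\nu\nu^{-r}\xi_\nu e_\nu$, with independent uniform signs $\xi_\nu$. Choose a set $\mathcal N$ of wavelets at one resolution, with mean zero and support in $(1/2,1]$, such that $|\mathcal N|\asymp D$ and $\nu\asymp D$ for $\nu\in\mathcal N$. Let $d=\delta D^{-1/2}$. For $\vartheta\in\{\pm1\}^{\mathcal N}$, put
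\[
b_\vartheta=c_0\Big(1+d\sum_{\nu\in\mathcal N}\vartheta_\nu\nu^re_\nu\Big),\qquad\zeta=d\sum_{\nu\in\mathcal N}\vartheta_\nu\xi_\nu .
\]
For a small constant $c_0$, we have $\|b_\vartheta\|_\beta\le L$. Also $\ip{b_\vartheta}{X^\circ}=c_0(\int X^\circ+\zeta)$, and $|\zeta|\le1$ for small $\delta$.

We cancel $\zeta$ with fluctuations in $[0,1/2]$. Since $\zeta/\delta$ is not uniformly bounded, we use one pair for each dyadic range of its values. Take $i^*$ with $2^{i^*}\asymp\delta^{-1/(\kappa+2)}$. For $0\le i\le i^*$, choose disjoint intervals in $[0,1/2]$ of lengths $\varpi_i=2^{-i-2}$, and let $g_i=2^{i+1}\delta$. For small $\delta$ we have $g_i\le\varpi_i^\kappa$. Proposition \ref{prop:pair} thus supplies pairs $w_{i,\pm}$, which we take to be independent across $i$ and independent of $X^\circ$.

Let $\Pi_i(\zeta)$ be the nearest point to $\zeta$ in $[-2^i\delta,2^i\delta]$ for $i\ge0$, and let $\Pi_{-1}=0$. Set
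\[
\tau_i(\zeta)=\{\Pi_i(\zeta)-\Pi_{i-1}(\zeta)\}/g_i\in[-1/2,1/2].
\]
Given $X^\circ$ and the pairs, draw independent signs $s_i$ with means $\tau_i(\zeta)$, and let $X=X^\circ+\sum_iw_{i,s_i}$. The added sum has $C^\alpha$ norm at most $1/2$, and its $[\cdot]_2$ norm is at most $1/2$. Since $\|X^\circ\|_{C^\alpha}=1$ and $\Var\ip f{X^\circ}=\|f\|_{-r}^2$, the process $X$ satisfies \eqref{eq:link} and $\|X\|_{C^\alpha}\le L$.

With $a=-c_0\sum_i\int(w_{i,+}+w_{i,-})/2$, we have
\begin{equation}\label{eq:mean}
a+\ip{b_\vartheta}X=c_0\Big(\int X^\circ+\zeta-\sum_ig_is_i\Big).
\end{equation}
For small $c_0$, we have $|a|\le L$, and the right side has modulus at most $1/2$ for every $|\zeta|\le1$. Let $Y\in\{\pm1\}$ have conditional mean \eqref{eq:mean}. This defines a law in $\cB$ for each $\vartheta$.

{\it The information about $\zeta$.} Fix $X^\circ$ and regard $\zeta\in[-1,1]$ as a free parameter in $\tau_i(\zeta)$ and in the right side of \eqref{eq:mean}. Let $\QQ^\zeta$ be the resulting law of $(Y,\Phi\cap[0,1/2])$. We claim that
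\begin{equation}\label{eq:speed}
\hel(\QQ^\zeta,\QQ^{\zeta'})\le C|\zeta-\zeta'|\,V_k^{-1/2}\big\{1+\max(|\zeta|,|\zeta'|)/\delta\big\}^C .
\end{equation}
By the triangle inequality, it suffices to treat $\zeta$ and $\zeta'$ in one of the intervals cut out by the points $\pm2^i\delta$, $0\le i\le i^*$.

On such an interval inside $[-2^{i^*}\delta,2^{i^*}\delta]$, only one $\tau_i$ varies, and $\zeta-g_i\tau_i(\zeta)$ is constant. Condition on the other signs. Propositions \ref{prop:absorb} and \ref{prop:pair}(iii), together with convexity, give
\[
\hel(\QQ^\zeta,\QQ^{\zeta'})\le C\frac{|\zeta-\zeta'|}{g_i}\big(\varpi_i^{-\kappa}m^kg_i^{2+\omega_k}\big)^{1/2}\le C2^{Ci}|\zeta-\zeta'|V_k^{-1/2}.
\]
This implies \eqref{eq:speed}, since $2^i\le1+2|\zeta|/\delta$ there. On the two outer intervals only the mean of $Y$ varies, so $\hel\le C|\zeta-\zeta'|$. There $V_k^{1/2}\le\delta^{-1}\le C(|\zeta|/\delta)^{\kappa+2}$, and \eqref{eq:speed} holds again.

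{\it Neighboring hypotheses.} Fix $\nu\in\mathcal N$ and the other coordinates of $\vartheta$. Condition on all $\xi_{\nu'}$ with $\nu'\ne\nu$, and write $\zeta=\zeta_0+d\vartheta_\nu\xi_\nu$. Neither $\int X^\circ$ nor the restriction of $X^\circ$ to $[0,1/2]$ depends on $\xi_\nu$. Let $\mathbb S_\pm$ be the Poisson law of $\Phi\cap(1/2,1]$ when $\xi_\nu=\pm1$. The laws of $(Y,\Phi)$ under $\vartheta_\nu=\pm1$ are
\[
\mathbb P_\pm=\tfrac12\big(\QQ^{\zeta_0\pm d}\otimes\mathbb S_++\QQ^{\zeta_0\mp d}\otimes\mathbb S_-\big).
\]
Their sum and their difference both factorize:
\[
\mathbb P_+\pm\mathbb P_-=\tfrac12\big(\QQ^{\zeta_0+d}\pm\QQ^{\zeta_0-d}\big)\otimes(\mathbb S_+\pm\mathbb S_-).
\]
By \eqref{eq:tri},
\begin{equation}\label{eq:factor}
\hel^2(\mathbb P_+,\mathbb P_-)\le2\,\hel^2(\QQ^{\zeta_0+d},\QQ^{\zeta_0-d})\,\hel^2(\mathbb S_+,\mathbb S_-).
\end{equation}
For Poisson laws with intensities $m\lambda_\pm$, we have $\hel^2\le m\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2$. The last factor in \eqref{eq:factor} is therefore at most $C\min(1,mD^{-2r})$. By Khintchine's inequality, each fixed moment of $\zeta_0/\delta$ is bounded. Averaging \eqref{eq:factor} and using \eqref{eq:speed}, the unconditional laws of one subject satisfy
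\[
\hel^2\le Cd^2V_k^{-1}\min(1,mD^{-2r})\le\frac C{NV_k}.
\]

{\it Assouad's argument.} If $n\le cNV_k$, the sample laws under neighboring hypotheses are within $1/4$ in total variation. Give $\vartheta$ the uniform prior. For any estimator, the sign of $\ip{\hat b}{e_\nu}$ differs from $\vartheta_\nu$ with probability at least $3/8$. Hence at least a quarter of the signs are wrong with probability at least $1/6$. On that event $\|\hat b-b_\vartheta\|_{-r}\ge c\delta$ and $\|\hat b-b_\vartheta\|\ge c\delta^{\beta/\sigma}$. Running the construction with a large constant multiple of $\delta$ changes $NV_k$ only by a constant factor. This proves the first bound.

For the second bound, omit the pairs. Then $\hel(\QQ^\zeta,\QQ^{\zeta'})\le C|\zeta-\zeta'|$, and the argument applies with $V_k$ replaced by one.

For the third bound, omit the pairs and take the $\xi_\nu$ and $\epsilon$ to be independent standard normal variables. Condition also on $|\xi_\nu|$. Then \eqref{eq:factor} holds with $d|\xi_\nu|$ in place of $d$. Its first Hellinger factor is at most $Cd^2\xi_\nu^2$. Its second is at most
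\[
\min\Big\{2,\ 4m\int e^{X^\circ-\nu^{-r}\xi_\nu e_\nu}\sinh^2(\nu^{-r}\xi_\nu e_\nu/2)\Big\}.
\]
Since $\nu^{-r}\|e_\nu\|_\infty\le C$, the product has expectation at most $Cd^2\min(1,mD^{-2r})\le C/N$. Assouad's argument concludes the proof.
\end{proof}

\begin{proposition}\label{prop:sparse}
There is a constant $c_1>0$ such that, with $k=\lfloor c_1\log(1/\delta)\rfloor$,
\[
n_\cB(\delta,m)\ge c\,\{k/(Cm)\}^k
\]
for small $\delta$, all $m\ge1$ and either loss.
\end{proposition}

\begin{proof}
Constants in this proof do not depend on $k$. Fix an integer $r'>r$, let $\Upsilon$ be uniform on $[0,1]$, and put
\[
u_\pm(t)=A\big[\cos\{4\pi(t+\Upsilon)\}\pm k^{-r'}\cos\{4\pi(k-1)(t+\Upsilon)\}\big],\qquad w_\pm=\log(1-u_\pm).
\]
The derivatives of $w_\pm$ up to order $r'$ are bounded by $CA$. A small constant $A$ therefore gives $\|w_\pm\|_{C^\alpha}\le1/2$ and $[w_\pm]_2\le1/2$.

The frequency argument in Proposition \ref{prop:pair} shows that the moment functions of $e^{w_\pm}$ agree below order $k$. The integrals $\int w_\pm$ are nonrandom. Every term in
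\[
2g:=\int w_--\int w_+=\sum_{\ell\ge1}\ell^{-1}\int(u_+^\ell-u_-^\ell)
\]
is nonnegative, and the term $\ell=k$ gives $g\ge(A/2)^kk^{-r'}\ge c^k$. Also $g\le C$. Finally, $w_\pm$ has period $1/2$, so it is orthogonal to $f(t)=\cos2\pi t$.

Take $X^\circ$ with independent signs as before, independent of $\Upsilon$. Consider the two coefficient functions $b_\pm=c_0(1\pm c_2gf)$, where $c_2$ is chosen so that $|c_2\ip f{X^\circ}|\le1/2$. Under $b_\pm$, draw a sign $s$ with mean $\tau=\pm c_2\ip f{X^\circ}$, and let $X=X^\circ+w_s$. With $a=-c_0\int(w_++w_-)/2$,
\[
a+\ip{b_\pm}X=c_0\int X^\circ+c_0g(\tau-s).
\]
For small $c_0$, binary outcomes with these means define two laws in $\cB$. Apply Propositions \ref{prop:absorb} and \ref{prop:mom} conditionally on $X^\circ$. The two laws of $(Y,\Phi)$ then satisfy $\hel^2\le(Cm/k)^k$.

On the other hand, $\|b_+-b_-\|\ge\|b_+-b_-\|_{-r}\ge c^k$. For small $c_1$, this exceeds both $2L\delta$ and $2\delta^{\beta/\sigma}$. An estimator with the required accuracy would therefore distinguish the two laws with error probabilities at most $1/10$. That forces $n\hel^2\ge c$.
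\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bounds, apply Theorem \ref{thm:pls} with $\delta$ replaced by a small constant multiple of itself, using $\theta/2$ in (T1). This changes $N$ and $V$ only by constant factors.

Part (a) follows from the case $W=0$ and Proposition \ref{prop:lower}.

For (b), tuning (T1) has $1+W\asymp V$. Conversely, $V_k\le1$ whenever $k\ge1/(\alpha\theta)$, so finitely many applications of Proposition \ref{prop:lower} give $n_\cB\ge cNV$.

For (c), fix $\eta$ and $k$. Eventually $m\ge C_\eta q$, and (T2) gives $n_\cB\le CN\delta^{-(1+\eta)^2/\alpha}$. Proposition \ref{prop:lower} gives $n_\cB\ge N\delta^{-\omega_k+o(1)}$. Let $\eta\to0$ and $k\to\infty$.

For (d), the upper bound follows from (T2) with $\eta=1$, because $\log N\asymp q\asymp\log(1/\delta)$. The lower bound follows from Proposition \ref{prop:sparse} when $\log(1/\delta)/m$ exceeds a large constant, and from $n_\cB\ge cN\ge c\delta^{-2}$ otherwise.
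\end{proof}

\end{document}
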